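\documentclass{siamart220329}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{example}[theorem]{{\sc Example}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bone}{\boldsymbol{1}}
\DeclareMathOperator{\dd}{dd}

\title{A short proof of the node-level formula for nonbacktracking centrality on temporal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the node-level formula of Noferini, Vrontos and Wood for the generating function of nonbacktracking walks on a finite time-evolving network with nonnegative weights. A walk backtracks precisely when two consecutive steps use the same unordered pair of nodes. Splitting the time-evolving adjacency matrix according to these pairs reduces the formula to the classical count of words without equal adjacent letters, which takes one linear equation per pair. No edge-level matrices, inclusion--exclusion or spectral theory are needed. The formula is proved as an identity of formal power series, and at every positive value of the parameter for which the series converges and the formula is defined. We also determine which of the values in the originally stated range give a convergent series.
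\end{abstract}

\begin{keywords}
temporal network, nonbacktracking walk, Katz centrality, generating function, Smirnov word
\end{keywords}

\section{Introduction}
In many networks, the connections between the actors change while the network is being observed. Such \emph{temporal}, or time-evolving, networks are often recorded as a sequence of graphs on a common set of nodes, one for each time frame \cite{grindrod2011,holme2015}. A walk may then use edges from several frames, provided that it never moves backwards in time.

Counting walks is a standard way to rank the nodes of a network. \emph{Katz centrality} \cite{katz1953} scores a node by the walks that leave it, with a factor $t^k$ for a walk of length $k$. Its \emph{nonbacktracking} variant \cite{arrigo2018,grindrod2018} omits the walks in which some step is immediately reversed. For weighted static networks, a node-level expression for the corresponding generating function was found in \cite{arrigo2024}, and its radius of convergence was studied in \cite{NQ24}. Temporal networks were first treated by means of matrices indexed by edges \cite{arrigo2022,arrigo2024}, which become very large when the frames are dense.

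Noferini, Vrontos and Wood \cite{NVW} removed this obstacle. For a network with $n$ nodes and $N$ frames, their main theorem expresses the generating function $\Psi$ as the inverse of an explicit $nN\times nN$ matrix $M$. Their proof counts the walks that oscillate between two nodes, derives by inclusion--exclusion a recurrence involving all shorter lengths, and sums its odd and even coefficients separately. These sums are justified by a spectral theory of matrices over a ring of vectors, and a result from \cite{arrigo2024} completes the argument.\footnote{All references to the statement and proof in \cite{NVW} are to the arXiv version of October 2024, where the theorem appears in Section 3.3. We have not compared it with the journal version.}

In this paper we obtain the theorem from one observation: a walk is nonbacktracking exactly when no two consecutive steps use the same \emph{unordered} pair of nodes. Write $t$ times the time-evolving adjacency matrix as $\sum_e X_e$, with one summand for each pair $e$, and let $Y_e$ be the contribution to $\Psi$ of the walks whose last step uses $e$. Then
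\[
Y_e=(\Psi-Y_e)X_e, \qquad\text{and hence}\qquad \Psi^{-1}=I-\sum_e X_e(I+X_e)^{-1}.
\]
The last matrix turns out to be $M$. Directed edges, loops, weights and time frames are all covered by the same calculation. It is valid for formal power series, and for each $t>0$ at which the series converges and $M$ is defined. The convergence proviso is not written in the statement in \cite{NVW}, but it is needed if $\Psi$ is to mean the sum of the series; see Example~\ref{ex:K4}.

The identity behind our argument is classical. Words without equal adjacent letters are known as \emph{Smirnov words}, and their generating function is $(1-\sum_e x_e/(1+x_e))^{-1}$; see \cite{CSV} and \cite[Example III.24]{FS}. We claim no novelty for this identity or for its derivation by isolating the last letter. Our contribution is to recognize the formula of \cite{NVW} as its value at the matrices $X_e$.

The closest results in graph theory are the Ihara--Bass formulae with matrix weights. Watanabe and Fukumizu \cite[Theorem 7]{WF} prove a determinant identity in which, as here, one small matrix is inverted for each edge. Bordenave and Collins \cite[Proposition 9]{BC} prove a spectral correspondence whose coefficients have the same form as those of $M$, by eliminating the unknowns attached to two opposite edges. A resolvent version for scalar weights is in \cite[Section 3.2.2]{saade}. To reach the temporal formula along these lines, one would encode the walks by an operator on directed edges and then pass from its resolvent back to the nodes. The proof below needs neither step, and it uses none of these results.

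Section~\ref{sec:bg} fixes the notation. The proof of the formula, Theorem~\ref{thm:main}, occupies Subsections~\ref{sec:pairs} and~\ref{sec:gf}. Subsection~\ref{sec:range}, on which the proof does not depend, discusses convergence, and Section~\ref{sec:examples} contains two examples.

\section{Background}\label{sec:bg}
\subsection{Time-evolving networks and nonbacktracking walks}
We first recall the objects to be counted, with the conventions of \cite{NVW}.

\begin{definition}[Time-evolving network]
A time-evolving network is a sequence $\cG=(G_{[1]},\dots,G_{[N]})$ of weighted digraphs, with loops allowed, on the nodes $1,\dots,n$. The adjacency matrix $A_{[s]}\in\R^{n\times n}$ of the frame $G_{[s]}$ has as its $(i,j)$ entry the positive weight of the edge $i\to j$, or $0$ if that edge is absent.
\end{definition}

\begin{definition}[Nonbacktracking walk]
A walk of length $k\geq1$ consists of nodes $i_0,\dots,i_k$ and frames $\tau_1\leq\dots\leq\tau_k$ such that $i_{\ell-1}\to i_\ell$ is an edge of $G_{[\tau_\ell]}$ for every $\ell$. Its weight is $\prod_{\ell=1}^k (A_{[\tau_\ell]})_{i_{\ell-1}i_\ell}$. It is nonbacktracking if $i_{\ell-1}\neq i_{\ell+1}$ for all $1\leq\ell<k$.
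\end{definition}

A matrix $B$ of size $nN\times nN$ will be partitioned into $n\times n$ blocks $B_{rs}$, indexed by frames $1\leq r,s\leq N$.

\begin{definition}[Generating function]\label{def:Psi}
Set $P_0=I$. For $k\geq1$, let the $(i,j)$ entry of the $(r,s)$ block of $P_k$ be the total weight of the nonbacktracking walks of length $k$ from $i$ to $j$ with $r\leq\tau_1$ and $\tau_k=s$. The generating function is
\[
\Psi(\cA,t)=\sum_{k=0}^\infty t^kP_k .
\]
If it converges at $t>0$, the first $n$ entries of $\Psi(\cA,t)\bone$ are the nonbacktracking Katz centralities of the nodes. Here $\bone$ is the all-ones vector.
\end{definition}

\subsection{The time-evolving adjacency matrix}
The symbol $\cA$ above stands for the following matrix, which encodes the whole network.

\begin{definition}[Time-evolving adjacency matrix \cite{NVW}]
The matrix $\cA\in\R^{nN\times nN}$ has blocks $\cA_{rs}=A_{[s]}$ for $r\leq s$ and $\cA_{rs}=0$ for $r>s$.
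\end{definition}

The formula of \cite{NVW} is written in terms of three operations on block matrices:
\[
(B\ast C)_{rs}=\sum_{q=1}^N B_{rq}\circ C_{qs},\qquad (B^{\ast T})_{rs}=(B_{rs})^T,\qquad (\dd^\ast(B))_{rs}=\dd(B_{rs}).
\]
Here $\circ$ is the entrywise product, and $\dd$ sets the off-diagonal entries to zero. The identity for $\ast$ is the block diagonal matrix $E$ with diagonal blocks $\bone\bone^T$, and $B^{\ast(-1)}$ is the inverse for $\ast$.

These operations are easier to read when the entries are grouped by nodes. Define the \emph{slice} $[B]_{ij}$ to be the $N\times N$ matrix with entries $([B]_{ij})_{rs}=(B_{rs})_{ij}$. Directly from the definitions,
\begin{gather*}
[BC]_{ij}=\sum_{h=1}^n[B]_{ih}[C]_{hj},\qquad [B\ast C]_{ij}=[B]_{ij}[C]_{ij},\\
[B^{\ast T}]_{ij}=[B]_{ji},\qquad [E]_{ij}=I,\qquad [\dd^\ast(B)]_{ij}=\delta_{ij}[B]_{ii}.
\end{gather*}

Put $X=t\cA$ and $a_{ij}=[X]_{ij}$. The matrix $I-a_{ji}a_{ij}$ is upper triangular, with diagonal entries $1-t^2(A_{[s]})_{ij}(A_{[s]})_{ji}$. We call $t>0$ \emph{admissible} if none of these numbers vanishes, for any $i,j,s$. In particular, $t$ is admissible whenever
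\begin{equation}\label{eq:t0}
0<t<t_0(\cA):=\Big(\max_{i,j,s}\,(A_{[s]})_{ij}(A_{[s]})_{ji}\Big)^{-1/2},
\end{equation}
where $t_0(\cA)=\infty$ if the maximum is zero. Admissibility is exactly the condition under which we can define
\begin{equation}\label{eq:M}
Z=t\cA\ast(E-t^2\cA^{\ast T}\ast\cA)^{\ast(-1)},\qquad M(t)=I-Z+\dd^\ast(t\cA Z),
\end{equation}
and the rules for slices give
\begin{equation}\label{eq:Z}
[Z]_{ij}=a_{ij}(I-a_{ji}a_{ij})^{-1}.
\end{equation}
We also allow $t$ to be an indeterminate. Then $I-a_{ji}a_{ij}$ has constant term $I$, so \eqref{eq:M} and \eqref{eq:Z} make sense for formal power series. The entries of $M(t)$ are rational functions, and $M(0)=I$.

\section{Nonbacktracking Katz centrality via pairs of nodes}\label{sec:main}
\subsection{Splitting the adjacency matrix}\label{sec:pairs}
By a \emph{pair} we mean a set $e=\{i,j\}$ of nodes, where $i=j$ is permitted. Let $B_e$ be the matrix obtained from $B$ by keeping the slices $[B]_{ij}$ and $[B]_{ji}$ and setting all the others to zero. Thus $B=\sum_eB_e$, the sum being over all pairs.

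\begin{lemma}[Walks as words]\label{lem:words}
For every $k\geq1$,
\[
t^kP_k=\sum X_{e_1}X_{e_2}\cdots X_{e_k},
\]
where the sum is over the sequences of pairs with $e_\ell\neq e_{\ell+1}$ for all $1\leq\ell<k$.
\end{lemma}
\begin{proof}
Expand the product $X_{e_1}\cdots X_{e_k}$. By the definition of $\cA$, the $(i,j)$ entry of its $(r,s)$ block is $t^k$ times the total weight of the walks from $i$ to $j$ with $r\leq\tau_1\leq\dots\leq\tau_k=s$ and $\{i_{\ell-1},i_\ell\}=e_\ell$ for all $\ell$. Every walk determines its sequence of pairs, and $i_{\ell-1}=i_{\ell+1}$ if and only if $e_\ell=e_{\ell+1}$.
\end{proof}

The matrix $M(t)$ splits over the pairs as well.

\begin{proposition}\label{prop:M}
Let $t$ be admissible, or an indeterminate. Then $I+X_e$ is invertible for every pair $e$, and
\[
M(t)=I-\sum_eX_e(I+X_e)^{-1}.
\]
\end{proposition}
\begin{proof}
For any $B$ and $C$, the only slices of $B_eC_e$ that can be nonzero are the diagonal ones
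\begin{equation}\label{eq:rule}
[B_eC_e]_{jj}=[B]_{ji}[C]_{ij},\qquad \{i,j\}=e.
\end{equation}
Take $B=C=X$. Then $I-X_e^2$ has only diagonal slices, equal to $I-a_{ji}a_{ij}$ for $j\in e$ and to $I$ otherwise. Hence it is invertible, so is its factor $I+X_e$, and \eqref{eq:Z} says that $Z_e=X_e(I-X_e^2)^{-1}$. Next, take $B=X$ and $C=Z$ in \eqref{eq:rule} and sum over $e$ to get $\sum_eX_eZ_e=\dd^\ast(XZ)$. Therefore
\[
I-M(t)=\sum_e(I-X_e)Z_e=\sum_eX_e(I+X_e)^{-1}.
\]
\end{proof}

\subsection{The generating function}\label{sec:gf}
We can now prove the formula of \cite{NVW}.

\begin{theorem}[Node-level formula]\label{thm:main}
Let $\cG$ be a time-evolving network, and let $Z$ and $M(t)$ be as in \eqref{eq:M}. Then $M(t)$ is invertible and
\begin{equation}\label{eq:main}
\Psi(\cA,t)=M(t)^{-1}=\big[I-Z+\dd^\ast(t\cA Z)\big]^{-1}
\end{equation}
in each of the following senses:
\begin{enumerate}
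\item as formal power series in $t$;
\item as real matrices, for every admissible $t$ at which the series $\Psi(\cA,t)$ converges, and in particular for every such $t$ with $0<t<t_0(\cA)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:words}, $\Psi=\Psi(\cA,t)$ is the sum of the products $X_{e_1}\cdots X_{e_k}$ over all words $e_1\cdots e_k$ without equal adjacent letters, the empty word contributing $I$. Let $Y_e$ be the sum over those words that end in $e$. In case 2 it converges, because all the terms are entrywise nonnegative.

Each word that ends in $e$ arises exactly once by appending $e$ to a word, possibly empty, that does not end in $e$. Hence
\[
Y_e=(\Psi-Y_e)X_e,\qquad\text{that is,}\qquad Y_e=\Psi X_e(I+X_e)^{-1}.
\]
Summing over $e$ and applying Proposition~\ref{prop:M} gives $\Psi-I=\Psi\,(I-M(t))$. Thus $\Psi M(t)=I$.
\end{proof}

The centralities can therefore be found from one linear system of size $nN$.

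\begin{corollary}
Suppose that $t$ is admissible and that $\Psi(\cA,t)$ converges. Then the nonbacktracking Katz centralities of $\cG$ are the first $n$ entries of the unique solution of $M(t)x=\bone$. The $r$th block of $x$ gives the centralities of the subnetwork $(G_{[r]},\dots,G_{[N]})$.
\end{corollary}
\begin{proof}
We have $x=\Psi(\cA,t)\bone$. By Definition~\ref{def:Psi}, its $r$th block counts the nonbacktracking walks that use no frame before the $r$th.
\end{proof}

\begin{remark}
The statement in \cite{NVW} is \eqref{eq:main} for $0<t<t_0(\cA)$. If $\Psi$ is understood as the rational function that the series represents, this is item 1 of Theorem~\ref{thm:main}. If $\Psi$ is understood as the sum of the series, item 2 proves it at every $t$ for which that sum exists. Item 2 also covers admissible values beyond $t_0(\cA)$, since we never expand $Z$ as a geometric series.
\end{remark}

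For a static network, with $N=1$ and $\cA=A$, the slices are scalars and
\begin{equation}\label{eq:static}
M(t)_{ij}=\delta_{ij}\Big(1+\sum_{h=1}^n\frac{t^2A_{ih}A_{hi}}{1-t^2A_{ih}A_{hi}}\Big)-\frac{tA_{ij}}{1-t^2A_{ij}A_{ji}}.
\end{equation}
Theorem~\ref{thm:main} then becomes the weighted formula of \cite{arrigo2024,NQ24}.

\subsection{Range of convergence}\label{sec:range}
The matrix $M(t)$ itself detects which values in the range \eqref{eq:t0} give a convergent series. To see this, we use Pringsheim's theorem \cite[Theorem IV.6]{FS}: if a power series with nonnegative coefficients has radius of convergence $0<\varrho<\infty$, then its sum cannot be continued analytically to a neighbourhood of the point $\varrho$.

\begin{proposition}\label{prop:range}
Let $0<t<t_0(\cA)$. Then $\Psi(\cA,t)$ converges if and only if $\det M(u)\neq0$ for all $0<u\leq t$.
\end{proposition}
\begin{proof}
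If the series converges at $t$, it converges at every $u\in(0,t]$, and $M(u)$ is invertible by item 2 of Theorem~\ref{thm:main}. Conversely, if $\det M$ has no zero in $(0,t]$, then the entries of $M^{-1}$ are rational functions with no pole in $[0,t]$. By item 1, their Taylor series at $0$ are the entries of $\Psi$, whose coefficients are nonnegative. By Pringsheim's theorem, each of them has radius of convergence greater than $t$.
\end{proof}

\begin{remark}
No such check is needed in the range used for classical temporal Katz centrality, namely $t>0$ with $t\rho(\cA)<1$, where $\rho(\cA)=\max_s\rho(A_{[s]})$ is the spectral radius. Indeed, $0\leq P_k\leq\cA^k$ entrywise by Lemma~\ref{lem:words}, so the series converges. Moreover, $(A_{[s]})_{ij}(A_{[s]})_{ji}\leq(A_{[s]}^2)_{ii}\leq\rho(A_{[s]})^2$, so $t<t_0(\cA)$.
\end{remark}

\section{Examples}\label{sec:examples}
The two examples below show that the series may stop converging before $t_0(\cA)$, and that it may converge well beyond it.

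\begin{example}\label{ex:K4}
Let $N=1$, and let the only frame be the unweighted complete graph on four nodes, so that $t_0(\cA)=1$. A nonbacktracking walk has three choices for its first step and two for each later step. Hence $P_k\bone=3\cdot2^{k-1}\bone$ for $k\geq1$, and the series diverges for $t\geq1/2$. On the other hand, \eqref{eq:static} gives
\[
M(t)=\frac{(1+2t^2)I-tA}{1-t^2},\qquad M(t)\bone=\frac{1-2t}{1+t}\,\bone .
\]
Thus $M(1/2)$ is singular, in agreement with Proposition~\ref{prop:range}, and $M(t)^{-1}\bone$ is negative for $1/2<t<1$. The convergence hypothesis in item 2 of Theorem~\ref{thm:main} therefore cannot be dropped.
\end{example}

\begin{example}
Let $\cG$ have two nodes, no loops, and any number of frames. Every walk of length at least two backtracks, so $\Psi(\cA,t)=I+t\cA$ for all $t$. The only pair that can contribute is $e=\{1,2\}$, for which $X_e=t\cA$. Proposition~\ref{prop:M} gives
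\[
M(t)=I-t\cA(I+t\cA)^{-1}=(I+t\cA)^{-1}.
\]
So \eqref{eq:main} holds for every admissible $t$, although $t_0(\cA)$ is finite as soon as one frame contains both edges.
\end{example}

\end{document}
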